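# Sequential Transport over a Markov Equivalence Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential transport (ST) gives each untreated unit a counterfactual mediator profile by matching conditional quantiles along a directed acyclic graph (DAG). Data determine this graph at best up to Markov equivalence. Equivalent graphs give the same average effects but different unit-level counterfactuals, and we determine how far apart these can be. For Gaussian groups at Kullback–Leibler divergence at most $D\le 1/4$, the worst-case expected range of a unit's indirect effect over the class has order $\sqrt{\kappa D}$. Here $\kappa$ is the largest value of $\omega+\log\ell$ over the undirected components of the class, $\omega$ is the clique number, and $\ell$ is the maximum number of leaves of a spanning tree. This holds for every class, with universal constants. If the untreated law need not be Gaussian, a subpopulation of mass $e^{-c\kappa}$ already produces a range of order $\sqrt\kappa$. With $d$ unordered mediators, there are Gaussian laws for which reordering carries a typical untreated unit to within $O(\log d)$ of an unrelated treated unit, against about $\sqrt{2d}$ for a fixed order. We also give an exact algorithm for the range.

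## 1 Introduction

Mediation analysis separates the direct effect of a treatment from the effect carried by intermediate variables. This separation is often wanted for one person. An applicant who contests a decision asks what their own file would have looked like in the other group.

Sequential transport answers by visiting the mediators along a DAG and preserving the rank of each one given its parents (Plečko and Meinshausen, 2020; Fernandes Machado et al., 2025). Fernandes Machado et al. (2026) derive unit-level direct and indirect effects from this construction and prove consistency when the DAG is known. They note that the topological order chosen for a given DAG is irrelevant. Their two-mediator example shows, however, that individual results change when the arrow between the mediators is reversed.

That reversal cannot be detected from data, even when the treatment is randomized. The data leave each unit with a set of counterfactuals, one for every DAG in a Markov equivalence class. We ask **how large this set can be, and which features of the class control its size.**

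Reporting effects over an equivalence class goes back to Maathuis et al. (2009). Chakrabortty et al. (2018) do so for population-level effects through single mediators. For individuals, Valério et al. (2026) measure the spread of counterfactuals empirically by enumerating DAGs, and Li et al. (2026) use enumeration for robust recourse. De Lara and Ganassali (2025) study when triangular maps coincide with other transport maps. In econometrics, the order of the variables is known to affect Cholesky decompositions (Klößner and Wagner, 2014) and tests based on the Rosenblatt transform (Dovern and Manner, 2020).

The closest quantitative result we know is the inequality of Talagrand (1996), whose proof bounds the displacement under one fixed order. For Gaussian laws, a union bound extends it to a class at the cost of the logarithm of the number of DAGs. That cost can be of order $d$ where the correct one is a constant.

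**Contributions.**

- **A sharp bound for every class.** We prove a version of Talagrand's inequality that is uniform over an equivalence class, and a matching lower bound for each class (Theorem 3.1).
- **The role of Gaussianity.** For a general untreated law, the cost is at least exponential in the same graph parameter (Theorem 3.2).
- **Loss of identification.** With unordered mediators, a unit's indirect effect can take essentially any value although the groups are nearly identical (Proposition 4.1). For suitable laws, the whole counterfactual profile is essentially arbitrary (Theorem 4.1).
- **Computation.** The range is computable in $2^\omega\mathrm{poly}(d)$ operations, and deciding whether it contains a positive value is NP-hard (Proposition 5.1).

Section 2 defines the objects and Section 3 gives the bounds. Sections 4 and 5 treat unordered mediators and computation. Section 6 returns to the two-mediator example, and Section 7 discusses the scope of the results.

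## 2 Sequential transport on an equivalence class

### 2.1 Mediator DAGs and notation

Let $\nu_a$ be the law of the mediator vector in $\mathbb R^d$ in group $A=a\in\{0,1\}$. Throughout, $X\sim\nu_0$ is an untreated unit. The treatment may act on every mediator. With $F_a$ the conditional distribution functions of $\nu_a$ and $\Phi$ the standard normal one, define the normal scores
$$\xi_{a,j|S}(x)=\Phi^{-1}\big(F_a(x_j\mid x_S)\big),\qquad j\notin S.$$
Suppose both laws factorize along a DAG $G$ with parent sets $\mathrm{pa}(j)$. The ST counterfactual $T_Gx$ is the solution $y$ of
$$\xi_{1,j|\mathrm{pa}(j)}(y)=\xi_{0,j|\mathrm{pa}(j)}(x),\qquad j=1,\dots,d.\tag{1}$$
Given the outcome regression $\mu_0$ of the untreated group, the indirect effect of unit $x$ is
$$\delta_G(x)=\mu_0(T_Gx)-\mu_0(x).$$
We write $T_\pi$ and $\delta_\pi$ for the complete DAG with order $\pi$.

### 2.2 Identified sets

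Let $\mathcal E$ be a Markov equivalence class. Every $T_G$ with $G\in\mathcal E$ pushes $\nu_0$ to $\nu_1$, so $\mathbb E\,\delta_G(X)$ does not depend on $G$.

Each $T_G$ is also the true counterfactual map of a structural model: generate every mediator from its parents in $G$ by applying its conditional quantile function to an independent uniform noise. All these models produce the same data. Thus $\{T_Gx:G\in\mathcal E\}$ is the identified set of unit $x$ among these models. We measure it by
$$\Delta(x)=\max_{G,G'\in\mathcal E}\|T_Gx-T_{G'}x\|,\qquad w(x)=\max_{G\in\mathcal E}\delta_G(x)-\min_{G\in\mathcal E}\delta_G(x).$$
Here $\|y\|^2=y^\top\Sigma_1^{-1}y$, where $\Sigma_1$ is the covariance of $\nu_1$. The Euclidean norm is written $|\cdot|$.

A *standardized outcome* is a linear $\mu_0$ with variance one under $\nu_1$. For such outcomes, and more generally whenever $\mu_0$ is 1-Lipschitz for $\|\cdot\|$, we have $w\le\Delta$.

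### 2.3 The graph parameter

The edges whose direction varies within $\mathcal E$ form an undirected graph. Its connected components are the *chain components*. For a component $H$, let $\omega(H)$ be the size of its largest clique and $\ell(H)$ the largest number of leaves of a spanning tree. Set
$$\kappa=\max_{H:\ |H|\ge2}\big\{\omega(H)+\log\ell(H)\big\}.$$

| Undirected part of the class | Number of DAGs | Order of $\kappa$ |
|---|---|---|
| $d/2$ disjoint edges | $2^{d/2}$ | $1$ |
| path | $d$ | $1$ |
| star | $d$ | $\log d$ |
| complete graph | $d!$ | $d$ |

## 3 Theoretical guarantees over an equivalence class

Proofs are collected in Appendix B. The letters $c$ and $C$ denote positive universal constants.

### 3.1 Setting and assumptions

- **(A1)** The class $\mathcal E$ contains at least two DAGs. Both laws have positive densities and factorize along its members.
- **(A2)** The treated law is $\nu_1=\mathcal N(m_1,\Sigma_1)$.
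- **(A3)** The untreated law is $\nu_0=\mathcal N(m_0,\Sigma_0)$.

Write $D=\mathrm{KL}(\nu_0\,\|\,\nu_1)$. Let $D_{j|S}$ be the divergence between the two conditional laws of $X_j$ given $X_S$, averaged under $\nu_0$. Put
$$g_{j|S}=\xi_{0,j|S}(X)-\xi_{1,j|S}(X),\qquad v_{j|S}=\mathbb E\,g_{j|S}^2.$$

### 3.2 A single DAG

The starting point is Talagrand's argument, written for a DAG.

**Lemma 3.1 (Displacement under one DAG).** *Under (A1)–(A2), $v_{j|S}\le2D_{j|S}$. For each $G\in\mathcal E$,*
$$\|T_GX-X\|^2=\sum_jg_{j|\mathrm{pa}(j)}^2\qquad\text{and}\qquad\sum_jv_{j|\mathrm{pa}(j)}\le2D.$$

Two DAGs chosen in advance therefore give counterfactuals within $\sqrt{8D}$ of each other in root mean square, whatever the dimension.

### 3.3 All DAGs at once

**Theorem 3.1 (Size of the identified set).** *Let $\mathcal E$ be any class with at least two DAGs.*

*(i) Under (A1)–(A3),*
$$\mathbb E\,\Delta(X)^2\le C\kappa D.$$

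*(ii) For every $D_0\in(0,1/4]$, there are laws satisfying (A1)–(A3) with $D\le D_0$, and a standardized outcome, such that*
$$\mathbb E\,w(X)\ge c\sqrt{\kappa D_0}.$$

The worst-case ambiguity thus has the same order for one scalar effect as for the entire profile. It also describes most units. For a standardized outcome, $w(X)$ is a maximum of centered Gaussian variables of variance at most $8D$, so it stays within $O(\sqrt D)$ of its mean with high probability.

The two terms of $\kappa$ have different sources. In a clique, the order can follow the unit's own mediator values, and many small differences then add with the same sign. In a tree, the root can be placed at the leaf where the unit is most unusual. A long path also offers many roots, but only boundedly many of them can be both weakly correlated and strongly affected by the treatment, relative to $D$. Proving this is the main step in (i).

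**Remark.** ST commutes with increasing transformations of each mediator, applied separately in each group. Part (i) therefore covers Gaussian copulas on the normal-score scale, with $D$ the divergence between the copulas. Part (ii) remains true for faithful laws, since these are dense in the Gaussian model and both $D$ and $\mathbb E\,w(X)$ are continuous in the parameters.

### 3.4 A general untreated law

Lemma 3.1 does not require (A3). Its uniform version does.

**Theorem 3.2 (Rare subpopulations).**

*(i) Under (A1)–(A2),*
$$\mathbb E\,\Delta(X)^2\le4D\max_H|H|\,\omega(H)\,2^{\omega(H)}.$$

*(ii) For every class with $\kappa\ge C$, there are a Gaussian law $\nu_1$, a translate $\nu_1'$ of it, a standardized outcome and $\varepsilon\le e^{-c\kappa}$ such that $\nu_0=(1-\varepsilon)\nu_1+\varepsilon\nu_1'$ satisfies (A1) and*
$$D\le e^{-c\kappa},\qquad\mathbb P\big(w(X)\ge c\sqrt\kappa\big)\ge0.99.$$

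An exponentially rare subpopulation can therefore make the effects of ordinary units ambiguous.

If no chain component has a cut vertex of degree two, Lemma A.2 gives $|H|\le\ell(H)^5$. For such classes with large $\kappa$, the best constant $K$ in $\mathbb E\,\Delta^2\le KD$ is $\Theta(\kappa)$ under (A3) and $e^{\Theta(\kappa)}$ without it.

## 4 Unordered mediators

In this section $\mathcal E$ consists of all $d!$ complete DAGs. This is the class obtained when the mediators satisfy no conditional independence.

**Proposition 4.1 (Any indirect effect).** *Let $\nu_0=\mathcal N(0,I)$ and $\nu_1=\mathcal N(0,I+d^{-5/4}\mathbf 1\mathbf 1^\top)$, and let $\mu_0$ be the standardized sum of the mediators. Then $D\le d^{-1/2}/4$, so $\max_\pi\mathbb E\,\delta_\pi(X)^2\to0$. Yet, with probability tending to one, every number in $[-d^{1/4}/12,\ d^{1/4}/12]$ lies within $1/d$ of $\delta_\pi(X)$ for some order $\pi$.*

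In this example, a sensitivity analysis over a few orders fixed in advance would find that all of them give nearly zero. The identified set nevertheless fills the real line in the limit.

The next result concerns all coordinates of the counterfactual together.

**Theorem 4.1 (Any counterfactual).** *For every $d\ge4$, there is a nondegenerate Gaussian law $\nu_1$ such that, with $\nu_0=\mathcal N(0,I)$, every coupling $(X,X')$ of $\nu_0$ and $\nu_1$ satisfies*
$$\mathbb E\min_\pi\|T_\pi X-X'\|^2\le C(\log d)^2.$$

Any competing rule with the correct target law, including optimal transport and random matching, is thus approximated unit by unit by reordering the mediators.

When $X'$ is independent of $X$, every fixed order gives $\mathbb E\|T_\pi X-X'\|^2=2d$. In this case the theorem is optimal up to the logarithmic factor. Indeed, Gaussian ST preserves the Mahalanobis distance to the group mean, so the left side is at least $2\,\mathrm{Var}(\chi_d)$, which tends to $1$.

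The law used in the proof is nearly singular. Taking independent copies of one large block gives a version with bounded conditioning: for each $\eta>0$, the left side is at most $\eta d$ in arbitrarily large dimensions, with a condition number depending only on $\eta$.

## 5 Computing the range

Assume (A1)–(A3), let $\mu_0(y)=\theta^\top y$, and fix a unit $x$. Define
$$s_j(S)=\xi_{1,j|S}(m_1+\Sigma_1\theta)\;\xi_{0,j|S}(x).$$
The vertices of a chain component $H$ share one set $P_H$ of parents outside $H$. For a connected set $U\subseteq H$, let $N(U)$ be its set of neighbors in $H\setminus U$. Starting from $U=H$, define
$$V(U)=\max_{j}\Big\{s_j\big(P_H\cup N(U)\big)+\sum_{U'}V(U')\Big\}.\tag{2}$$
Here $j$ ranges over the vertices of $U$ adjacent to all of $N(U)$, and $U'$ over the connected components of $U\setminus\{j\}$. An empty maximum is $-\infty$.

**Proposition 5.1 (Exact range).** *We have*
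$$\max_{G\in\mathcal E}\delta_G(x)=\theta^\top(m_1-x)+\sum_HV(H).$$
*This takes $2^{\max_H\omega(H)}\mathrm{poly}(d)$ arithmetic operations, and replacing $\theta$ by $-\theta$ gives the minimum. For the complete class and rational inputs, deciding whether $\max_G\delta_G(x)>0$ is NP-hard.*

The key observation is that the unit-level effect is a decomposable score. Recursion (2) then adapts the root-picking recursion used to count equivalent DAGs (He et al., 2015). Klößner and Wagner (2014) exploit a similar dependence on predecessor sets for Cholesky orderings.

## 6 Gaussian illustration

Consider two mediators with unit variances and correlation $\sin\alpha_a$ in group $a$, where $|\alpha_a|<\pi/2$. After centering, the score vectors for the two orders are
$$\Big(x_1,\ \frac{x_2-x_1\sin\alpha_a}{\cos\alpha_a}\Big)\qquad\text{and}\qquad\Big(\frac{x_1-x_2\sin\alpha_a}{\cos\alpha_a},\ x_2\Big).$$
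The second is the first rotated through $\alpha_a$. By (1), reversing the arrow rotates every whitened counterfactual through the angle $|\alpha_1-\alpha_0|$. Hence
$$\Delta(x)=2\sin\Big(\frac{|\alpha_1-\alpha_0|}2\Big)\,\big|\Sigma_0^{-1/2}(x-m_0)\big|.$$
The example of Fernandes Machado et al. (2026) has correlations $-0.5$ and $0.7$. The angle is about $74^\circ$, and the two counterfactuals are separated by about $1.21$ times the unit's Mahalanobis distance from its group mean. The two orders therefore disagree even at the population level, and most for outlying units.

## 7 Discussion and limitations

The extreme DAG generally differs from one unit to the next. The results do not say that one graph moves everybody far, which Lemma 3.1 excludes when $D$ is small. They describe what can be asserted about a given person without choosing among graphs that fit the data equally well. For Gaussian mediators, that choice is harmless when $\kappa D$ is small. Otherwise it can matter, and (2) shows for which units it does.

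The analysis is at the population level, and the constants have not been optimized. It does not cover categorical mediators or treated laws with a non-Gaussian copula. For components made mostly of long paths, the two bounds in Theorem 3.2 do not match. Theorem 3.1 has no such gap.

## A Additional definitions and background

### A.1 Results used

Call an orientation of an undirected graph *perfect* if it is acyclic and every parent set is a clique.

**(F1)** Chain components are chordal, and the vertices of a component $H$ have the same parents $P_H$ outside $H$. The components can be ordered so that all edges between them point forward. The members of $\mathcal E$ are obtained by choosing a perfect orientation of each component independently (Andersson et al., 1997).

**(F2)** A positive density is Markov for a chordal graph if and only if it factorizes along one, and then every, perfect orientation. A chordal graph on $n$ vertices has at most $n$ maximal cliques (Lauritzen, 1996).

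**(F3)** Any ordered clique of a chordal graph begins a topological order of some perfect orientation. This holds because maximum cardinality search can start with that clique, and always yields a perfect orientation (Tarjan and Yannakakis, 1984).

**(F4)** If an increasing map $M$ pushes a law $\lambda$ on $\mathbb R$ to $\mathcal N(0,1)$, then $\int(M(t)-t)^2\,d\lambda\le2\,\mathrm{KL}(\lambda\,\|\,\mathcal N(0,1))$ (Talagrand, 1996).

**(F5)** Let $\widehat\gamma_n$ be the empirical measure of $n\ge2$ independent draws from the standard Gaussian law $\gamma$ on $\mathbb R^2$. Then $\mathbb E\,W_2^2(\widehat\gamma_n,\gamma)\le C(\log n)^2/n$, where $W_2$ is the quadratic Wasserstein distance (Ledoux, 2017; see also Ledoux and Zhu, 2019, eq. (1.5)).

We also use Gaussian concentration: a maximum of centered jointly Gaussian variables with variances at most $\sigma^2$ deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2\sigma^2)}$.

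### A.2 Two graph lemmas

The first lemma is standard.

**Lemma A.1.** *A perfect orientation of a connected graph has a unique source, from which every vertex is reachable.*

*Proof.* Let $o$ be a source. We show by induction on $k$ that if $o=i_0\to\dots\to i_k$, then every parent $u$ of $i_k$ is reachable from $o$. This is vacuous for $k=0$. For $k\ge1$, the vertex $u$ equals $i_{k-1}$ or is adjacent to it. If $u$ is $i_{k-1}$ or its child, we are done. If $u$ is its parent, the induction hypothesis applies. The reachable set is therefore closed under adjacency, so it is the whole graph. ∎

Call a vertex a *link* if it has exactly two neighbors and they are not adjacent. The counting argument below is a crude form of known bounds on leafy spanning trees (Kleitman and West, 1991).

**Lemma A.2.** *Let $H$ be connected and chordal with at least two vertices, and let $\ell=\ell(H)$. All degrees are at most $\ell$, at most $\ell^5$ vertices are not links, and no link lies on a cycle.*

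*Proof.* Every forest in $H$ extends to a spanning tree. Extending the star at a vertex shows that its degree is at most $\ell$. There are also at most $\ell$ vertices of degree one.

Let $n_3$ count the vertices of degree at least three. Choose a maximal set of them at pairwise distance at least three. A ball of radius two has at most $1+\ell^2$ vertices, so this set has at least $n_3/(1+\ell^2)$ members. Their stars are disjoint and extend to a spanning tree. A tree has more leaves than vertices of degree at least three, so $n_3\le\ell(1+\ell^2)$.

If $H$ is a triangle, the count of non-links is immediate. Otherwise, a vertex of degree two that is not a link is adjacent to a vertex of degree at least three. The number of non-links is then at most $\ell+(1+\ell)n_3\le\ell^5$, using $\ell\ge2$.

Finally, a shortest cycle through a link would have no chord and length at least four, contradicting chordality. ∎

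## B Proofs of theoretical results

### B.1 Proof of Lemma 3.1

The map $y\mapsto(\xi_{1,j|\mathrm{pa}(j)}(y))_j$ is affine and pushes $\nu_1$ to $\mathcal N(0,I)$. It therefore equals $W(y-m_1)$ with $W^\top W=\Sigma_1^{-1}$. By (1), the vector $W(T_GX-X)$ has coordinates $g_{j|\mathrm{pa}(j)}$, which proves the identity.

Applying (F4) to the conditional law of $\xi_{1,j|S}(X)$ given $X_S$ gives $v_{j|S}\le2D_{j|S}$. The chain rule gives $\sum_jD_{j|\mathrm{pa}(j)}=D$. ∎

### B.2 Proof of Theorem 3.1(i)

*Step 1: reduction to one centered component.* For a component $H$, define the residual
$$e_{a,H}(x)=x_H-\mathbb E_{\nu_a}[X_H\mid X_{P_H}=x_{P_H}].$$
Under $\nu_a$ these residuals are independent across components, with centered Gaussian laws $\nu_{a,H}$ that are Markov for $H$. For $j\in H$ and $S\subseteq H\setminus\{j\}$, the score $\xi_{a,j|P_H\cup S}(x)$ is the score of coordinate $j$ given $S$ under $\nu_{a,H}$, evaluated at $e_{a,H}(x)$.

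Hence $e_{1,H}(T_Gx)$ is the ST image of $e_{0,H}(x)$ for the pair $(\nu_{0,H},\nu_{1,H})$ and the orientation that $G$ induces on $H$. The squared Mahalanobis distance is the sum of the squared Mahalanobis distances between residuals. The chain rule also gives $\sum_H\mathrm{KL}(\nu_{0,H}\,\|\,\nu_{1,H})\le D$.

Components with one vertex contribute nothing to $\Delta$. It thus suffices to treat centered laws on one connected chordal graph $H$ with $\omega,\ell\ge2$. Since $\Delta(X)^2\le4\max_G\|T_GX-X\|^2$, we bound this maximum.

Call a variable $Z\ge0$ *tame* if $\mathbb E\,e^{Z/16}\le e^\omega$. A $\chi^2_k$ variable with $k\le\omega$ is tame, and so is any convex combination of tame variables. By Jensen's inequality, any $n$ tame variables satisfy
$$\mathbb E\max_{i\le n}Z_i\le16(\omega+\log n).\tag{3}$$

*Step 2: an inequality for two mediators.* We claim that if $X_1$ and $X_2$ have correlation at most $1/2$ in absolute value under $\nu_0$, then
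$$v_{1|\emptyset}+v_{2|\emptyset}\le32\,(v_{1|2}+v_{2|1}).\tag{4}$$
Rescale the coordinates to have variance one under $\nu_0$. Let their standard deviations under $\nu_1$ be $1/t_1$ and $1/t_2$. Let the correlations under $\nu_0$ and $\nu_1$ be $\sin\alpha$ and $\sin\beta$. Then $v_{i|\emptyset}=(1-t_i)^2$ and
$$g_{2|1}=(\sec\alpha-t_2\sec\beta)X_2-(\tan\alpha-t_1\tan\beta)X_1,$$
with the symmetric formula for $g_{1|2}$.

Put $p=(\sec\alpha,\tan\alpha)$ and $h_i=t_i(\sec\beta,\tan\beta)-p$. The untreated covariance matrix has eigenvalues at least $1/2$, so
$$v_{1|2}+v_{2|1}\ge\tfrac12\big(|h_1|^2+|h_2|^2\big).$$
The quadratic form $(a,b)\mapsto a^2-b^2$ equals $1$ at $p$ and $t_i^2$ at $p+h_i$. Since $|p|^2\le5/3$,
$$|t_i^2-1|\le3|h_i|+|h_i|^2.$$
Both $|t_i-1|$ and $|t_i-1|^2$ are at most $|t_i^2-1|$. Using the first bound when $|h_i|\le1$ and the second otherwise gives $|t_i-1|\le4|h_i|$. This proves (4).

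*Step 3: paths of links.* By Lemma A.2, the links induce disjoint paths, which we call *strings*. Let $j_1,\dots,j_m$ be a string, with outer neighbors $j_0$ and $j_{m+1}$. Each $j_k$ in the string separates the earlier vertices from the later ones. Thus $X_{j_0},\dots,X_{j_{m+1}}$ is a Markov chain in both groups, and so is every subsequence, read in either direction. Define
$$F=\sum_{k=1}^mg^2_{j_k|j_{k-1}},\qquad B=\sum_{k=1}^mg^2_{j_k|j_{k+1}},\qquad R=\max_{1\le k\le m}g^2_{j_k|\emptyset}.$$
Taking marginals cannot increase $D$, so Lemma 3.1 applied to the chain gives $\mathbb EF\le2D$ and $\mathbb EB\le2D$. Each $g$ is a centered Gaussian variable. Hence $F=(\mathbb EF)Z^F$ and $B=(\mathbb EB)Z^B$ for tame variables $Z^F$ and $Z^B$.

We claim that, whatever the length of the string,
$$R\le256\,D\,Z^R\quad\text{for a tame variable }Z^R.\tag{5}$$
Let $z_k$ be $X_{j_k}$ standardized under $\nu_0$, and let $r_{kl}=\mathbb E\,z_kz_l$. These correlations multiply along the chain. Split $1,\dots,m$ into consecutive blocks as follows. The block starting at $s$ continues as long as $|r_{sk}|\ge1/2$, and the next block starts at the first $k$ where this fails.

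Within a block, $N_k=z_k/r_{sk}$ is a Gaussian martingale with variance at most $4$, and $|z_k|\le|N_k|$. Doob's $L^2$ inequality for the submartingale $e^{N_k^2/32}$ gives
$$\mathbb E\max_ke^{z_k^2/16}\le4\sqrt2\le e^\omega.$$
So the maximum $M_b$ of $z_k^2$ over block $b$ is tame.

Let $v_b$ be the largest value of $v_{j_k|\emptyset}$ in block $b$, and select a vertex attaining it. Since $g^2_{j_k|\emptyset}=v_{j_k|\emptyset}z_k^2$,
$$R\le\sum_bv_bM_b.$$
The interval between the vertices selected in blocks $b$ and $b+2$ contains the starts of blocks $b+1$ and $b+2$. The two selected vertices therefore have correlation below $1/2$ in absolute value.

Sum (4) over consecutive selected vertices of the odd blocks. Lemma 3.1, applied to that subsequence in both directions, gives
$$\sum_{b\text{ odd}}v_b\le32(2D+2D)=128D.$$
If there is only one odd block, use $v_b\le2D$ instead. The even blocks are treated in the same way. Thus $\sum_bv_b\le256D$, and (5) follows with $Z^R$ a convex combination of the $M_b$.

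*Step 4: assembling the bound.* For a maximal clique $K$, let
$$Z_K=X_K^\top\mathrm{Cov}(X_K)^{-1}X_K.$$
This variable is $\chi^2_{|K|}$ and hence tame. If $\{j\}\cup S\subseteq K$, the Cauchy–Schwarz inequality gives $g^2_{j|S}\le v_{j|S}Z_K$.

Let $Z^*$ be the maximum of $Z^F,Z^B,Z^R$ over all strings and of $Z_K$ over all maximal cliques that contain a non-link. By Lemma A.2 there are at most $\ell^6$ strings. Applying (F2) to the neighborhood of each non-link shows that there are at most $\ell^6$ such cliques. Since $4\ell^6\le\ell^8$, inequality (3) gives
$$\mathbb EZ^*\le16(\omega+8\log\ell).$$

Now fix any perfect orientation $G$. Each non-link $j$ lies in a maximal clique together with its parents, so it contributes at most $v_{j|\mathrm{pa}(j)}Z^*$ to $\|T_GX-X\|^2$.

A link has at most one parent. In a string that does not contain the unique source, every vertex has exactly one parent, so all edges point the same way. Such a string contributes $F$ or $B$, which is at most $Z^*$ times the sum of its terms $v_{j|\mathrm{pa}(j)}$. By Lemma 3.1, the contributions considered so far total at most $2DZ^*$.

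At most one string contains the source. It contributes at most $F+B+R\le260DZ^*$. Therefore
$$\max_G\|T_GX-X\|^2\le262\,D\,Z^*,$$
and taking expectations completes the proof. ∎

### B.3 Proof of Theorem 3.1(ii)

Take a component $H$ attaining $\kappa$, and put $\lambda=2\sqrt{D_0}\le1$. We give one example with $\mathbb Ew\ge c\lambda\sqrt\omega$ and one with $\mathbb Ew\ge c\lambda\sqrt{\log\ell}$. The better of the two proves the claim.

All mediators not mentioned are independent standard normal variables in both groups, so (A1) follows from (F1)–(F2). In both examples the variance of a single independent direction changes from $1$ to $1+\lambda$. Hence
$$D=\frac12\Big(\log(1+\lambda)-\frac\lambda{1+\lambda}\Big)<\frac{\lambda^2}4=D_0.$$

*Clique example.* On a clique of size $m=\omega$, let $\Sigma_0=I$ and $\Sigma_1=I+s\mathbf 1\mathbf 1^\top$ with $s=\lambda/m$, and let both means be zero. Set
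$$\mu_0(y)=\frac{\sum_jy_j}{\sqrt{m(1+\lambda)}},$$
where the sum runs over the clique. By (F3), every order $\pi$ of the clique occurs in $\mathcal E$.

Under $\nu_1$, given $k-1$ coordinates, the others have covariance $I+s_{k-1}\mathbf 1\mathbf 1^\top$, where $s_{k-1}=s/(1+(k-1)s)$. The $k$th regression residual thus has variance $1+s_{k-1}$, and its covariance with the sum is $1+(m-k+1)s_{k-1}$. It follows that
$$\mu_0(T_\pi x)=\sum_{k=1}^mc_kx_{\pi(k)},\qquad c_k=\sqrt{\frac{1+\lambda}{m\,(1+(k-1)s)(1+ks)}}.$$
We have $(2m)^{-1/2}\le c_k\le(2/m)^{1/2}$. Also $c_{k+1}/c_k=\sqrt{1-u}$ with $u=2s/(1+(k+1)s)\in[s,2s]$. Since $u/2\le1-\sqrt{1-u}\le u$,
$$\frac{\lambda}{3m^{3/2}}\le c_k-c_{k+1}\le\frac{3\lambda}{m^{3/2}}.\tag{6}$$
Write $x_{(1)}\ge\dots\ge x_{(m)}$. Comparing the decreasing and increasing orders gives
$$w(x)\ge\sum_{k\le m/2}(c_k-c_{m+1-k})\big(x_{(k)}-x_{(m+1-k)}\big)\ge\frac\lambda{3m^{3/2}}\sum_{i<j}|x_i-x_j|.$$
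Since $\mathbb E|X_i-X_j|=2/\sqrt\pi$,
$$\mathbb E\,w(X)\ge\frac{\lambda(m-1)}{3\sqrt{\pi m}}.\tag{7}$$

*Tree example.* If $|H|=2$, the clique example suffices. Otherwise take a spanning tree with $\ell$ leaves, rooted at a non-leaf $o$. Write $j^-$ for the tree parent of $j$. With independent standard normal variables $Z_j$ and a small $\tau>0$, define $\nu_0$ by
$$X_o=Z_o,\qquad X_j=\begin{cases}X_{j^-}+Z_j&\text{if }j\text{ is a leaf},\\X_{j^-}+\tau Z_j&\text{for the other }j\ne o.\end{cases}\tag{8}$$
Define $\nu_1$ in the same way with root variance $1+\lambda$, and let $\mu_0(y)=y_o/\sqrt{1+\lambda}$.

For each leaf $u$, (F3) gives $G_u\in\mathcal E$ whose order on $H$ begins with $u,u^-$. Let $\tau\to0$. The first two untreated scores converge in $L^2$ to $(Z_o+Z_u)/\sqrt2$ and $(Z_o-Z_u)/\sqrt2$. The treated correlation of the pair tends to $\sqrt{(1+\lambda)/(2+\lambda)}$. Since $T_{G_u}X\sim\nu_1$, its coordinates at $o$ and $u^-$ differ by a term tending to zero in $L^2$. Consequently,
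$$\mu_0(T_{G_u}X)\longrightarrow\frac{\sqrt{1+\lambda}\,(Z_o+Z_u)+(Z_o-Z_u)}{\sqrt{2(2+\lambda)}}\quad\text{in }L^2.$$
The coefficient of $Z_o$ does not depend on $u$. The coefficient of $Z_u$ is at least $(\sqrt2-1)\lambda/\sqrt6\ge\lambda/6$. Therefore
$$\liminf_{\tau\to0}\mathbb E\,w(X)\ge\frac\lambda6\,\mathbb E\big(\max_uZ_u-\min_uZ_u\big)\ge c\lambda\sqrt{\log\ell}.$$
A sufficiently small $\tau>0$ gives the required example. ∎

### B.4 Proof of Theorem 3.2

*(i)* Let $D_H$ be the conditional divergence of $X_H$ given $X_{P_H}$, so that $\sum_HD_H=D$. For $j\in H$ and $S\subseteq H\setminus\{j\}$, the chain rule gives $D_{j|P_H\cup S}\le D_H$.

By (F2), at most $|H|\,\omega(H)2^{\omega(H)-1}$ pairs $(j,S)$ have $\{j\}\cup S$ a clique of $H$. Bound $\max_G\|T_GX-X\|^2$ by the sum of $g^2_{j|P_H\cup S}$ over all these pairs and all components. Lemma 3.1 and $\Delta^2\le4\max_G\|T_GX-X\|^2$ give the claim.

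*(ii)* Some component has $\omega\ge\kappa/2$ or $\log\ell\ge\kappa/2$. We treat the two cases separately, making unused mediators independent as in B.3. Any fixed $G$ satisfies $\mathbb E\,\delta_G(X)^2\le2D$, and $D$ will be exponentially small. It therefore suffices to find, with probability tending to one, some $G$ with $\delta_G(X)\le-c\sqrt\kappa$.

*A clique of size $m=\omega$.* Take
$$\nu_1=\mathcal N(0,I),\qquad\nu_1'=\mathcal N(\mathbf 1,I),\qquad\varepsilon=e^{-m/100},\qquad\mu_0(y)=\frac1{\sqrt m}\sum_jy_j.$$
Convexity gives $D\le\varepsilon m/2$. In any order, the transported value $y_j$ satisfies
$$\Phi(y_j)=(1-p)\Phi(x_j)+p\,\Phi(x_j-1),\qquad\frac p{1-p}=\frac\varepsilon{1-\varepsilon}\exp\Big(\sum_{i\text{ before }j}\big(x_i-\tfrac12\big)\Big).$$
In particular $y_j\le x_j$ for every $j$.

With probability tending to one, at least $0.15m$ coordinates of $X$ exceed $1$, and at least $0.14m$ lie in $(1/2,1]$. Place the former first and the latter next. Throughout the second group, $p\ge1/2$ and $\Phi(x_j)-\Phi(x_j-1)\ge1/3$. Thus $\Phi(x_j)-\Phi(y_j)\ge1/6$, so $x_j-y_j\ge\sqrt{2\pi}/6>0.4$. This order has $\delta_\pi(X)\le-\sqrt m/20$.

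*A spanning tree with $\ell$ leaves.* Put $b=\sqrt{\log\ell}$. Let $\nu_1$ be the law (8), and let $\nu_1'$ be its translate by $b$ in every coordinate of $H$. Take $\varepsilon=e^{-b^2/8}$ and $\mu_0(y)=y_o$. Only the law of the root differs between the groups. Hence (A1) holds and $D\le\varepsilon b^2/2$.

Use the DAGs $G_u$ of B.3. The law of $(X_u,X_{u^-})$ is a Gaussian mixture whose parameters are continuous and nondegenerate at $\tau=0$. As in B.3, each $\delta_{G_u}(X)$ therefore converges in probability, as $\tau\to0$, to the value computed from the pair $(X_u,X_o)$ at $\tau=0$. It suffices to bound these limits.

With probability tending to one as $\ell\to\infty$, we have $|X_o|\le b/10$ and some leaf has $Z_u\in[1.1b,1.3b]$. For this leaf, $X_u\in[b,1.4b]$. The posterior weight $p$ of the rare component given $X_u$ satisfies
$$\frac p{1-p}\ge\varepsilon\,e^{bX_u/2-b^2/4}\ge e^{b^2/8}.$$
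Let $z=\sqrt2\,(X_o-X_u/2)$, which lies in $[-2b,0]$. The untreated score $\xi$ of $X_o$ given $X_u$ obeys
$$\Phi(\xi)=(1-p)\Phi(z)+p\,\Phi\big(z-b/\sqrt2\big)\le2e^{-b^2/8}\,\Phi(z).$$
Here we used $\Phi(z-t)\le e^{-t^2/2}\Phi(z)$ for $z\le0\le t$. On the other hand, $(\log\Phi)'(t)\le1+|t|$, so
$$\Phi(z-b/20)\ge\exp\Big(-\frac b{20}\big(1+2.05\,b\big)\Big)\Phi(z).$$
For large $b$, the last two displays imply $\xi\le z-b/20$.

The untreated law of $X_u$ stochastically dominates the treated one, so its transported value satisfies $y_u\le X_u$. Therefore
$$y_o=\frac{y_u}2+\frac{\xi}{\sqrt2}\le X_o-\frac b{20\sqrt2}.$$
This is the required bound. ∎

### B.5 Proof of Proposition 4.1

This is the clique example of B.3 with $m=d$ and $\lambda=d^{-1/4}$, which gives the bound on $D$.

Let $M^+$ and $M^-$ be the maximum and minimum of $\mu_0(T_\pi X)$ over $\pi$. By symmetry and (7),
$$\mathbb EM^+=-\mathbb EM^-=\tfrac12\mathbb Ew(X)\ge(1-o(1))\frac{d^{1/4}}{6\sqrt\pi}.$$
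Each $\mu_0(T_\pi X)$ has variance one, so Gaussian concentration gives $M^\pm=\mathbb EM^\pm+O_p(1)$. Also $\mu_0(X)=O_p(1)$. Since $6\sqrt\pi<12$, the extreme effects lie beyond $\pm d^{1/4}/12$ with probability tending to one.

Join the two extreme orders by adjacent transpositions. By (6), each transposition changes the effect by at most $6\lambda d^{-3/2}\max_j|X_j|$, which is $o_p(1/d)$. The intermediate orders supply the required values. ∎

### B.6 Proof of Theorem 4.1

Let $Z\sim\mathcal N(0,I_d)$ and $f(t)=\sum_{k=1}^dZ_kt^{k-1}$. Define $\nu_1$ as the law of
$$X'=\big(f(\tau),f(2\tau),\dots,f(d\tau)\big),$$
with $\tau>0$ chosen below. These are closely spaced measurements of a smooth random curve, the "flat limit" regime of kernel matrices (Barthelmé and Usevich, 2021). The linear map $Z\mapsto X'$ is invertible, so every coupling of $X$ and $X'$ determines a coupling of $X$ and $Z$.

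Put $n=\lfloor d/2\rfloor$. Call an order *paired* if it lists the pairs $(2i-1,2i)$, $i\le n$, in any order, keeping each pair consecutive and increasing. If $d$ is odd, mediator $d$ comes last.

Fix a paired order $\pi$ and write $t_k=\tau\pi(k)$. The divided difference
$$f[t_1,\dots,t_k]=\sum_{i\le k}\frac{f(t_i)}{\prod_{l\le k,\ l\ne i}(t_i-t_l)}$$
is a linear combination of $X'_{\pi(1)},\dots,X'_{\pi(k)}$. The coefficient of $X'_{\pi(k)}$ is positive, because the earlier indices exceeding $\pi(k)$ form whole pairs.

Gram–Schmidt orthonormalization in $L^2$ therefore gives the same result for the divided differences as for $X'_{\pi(1)},\dots,X'_{\pi(d)}$. That result is the vector of treated scores of $X'$, listed in the order $\pi$. Write it as $Q_\pi Z$, with $Q_\pi$ orthogonal.

As $\tau\to0$, the linear form $f[t_1,\dots,t_k]$ tends to $f^{(k-1)}(0)/(k-1)!=Z_k$. Hence $Q_\pi\to I$. Choose $\tau$ so that $\|Q_\pi-I\|_{\mathrm{op}}\le d^{-1/2}$ for all paired orders. This choice does not depend on the coupling.

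The untreated scores of $X$ are $X_\pi=(X_{\pi(1)},\dots,X_{\pi(d)})$. By (1),
$$\|T_\pi X-X'\|=|X_\pi-Q_\pi Z|\le|X_\pi-Z|+|Z|/\sqrt d.$$
Let $\widehat\gamma_X$ and $\widehat\gamma_Z$ be the empirical measures in $\mathbb R^2$ of the $n$ consecutive pairs of $X$ and of $Z$. Minimizing over paired orders is an optimal matching of these two point sets. Thus
$$\min_{\pi\text{ paired}}|X_\pi-Z|^2=n\,W_2^2(\widehat\gamma_X,\widehat\gamma_Z)+\mathbf 1_{\{d\text{ odd}\}}(X_d-Z_d)^2.$$
By the triangle inequality,
$$W_2^2(\widehat\gamma_X,\widehat\gamma_Z)\le2W_2^2(\widehat\gamma_X,\gamma)+2W_2^2(\widehat\gamma_Z,\gamma).$$
The expectation of the right side depends only on the marginal laws of $X$ and $Z$. By (F5) it is at most $C(\log n)^2/n$. The terms $(X_d-Z_d)^2$ and $|Z|^2/d$ have bounded expectation, which completes the proof. ∎

### B.7 Proof of Proposition 5.1

*Decomposition.* With $W$ as in B.1, the vector $W(T_Gx-m_1)$ consists of the untreated scores of $x$. Since $W^{-\top}\theta=W\Sigma_1\theta$,
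$$\theta^\top(T_Gx-m_1)=\sum_js_j(\mathrm{pa}(j)).$$
By (F1), this sum can be maximized separately on each component.

*Recursion.* Let $U\subseteq H$ be connected with $N(U)$ a clique, and direct all edges between $N(U)$ and $U$ into $U$. Call an acyclic orientation of $U$ *admissible* if the parents in $H$ of each of its vertices form a clique. We show by induction on $|U|$ that $V(U)$ is the best total score of an admissible orientation.

By Lemma A.1, an admissible orientation has a unique source $j$ within $U$, and every vertex of $U$ is reachable from it. Suppose $u\in N(U)$ is a parent of $i\in U$, and $i'\to i$ within $U$. Then $u$ and $i'$ are adjacent, so $u\to i'$. Following a directed path back to $j$ shows that the parents of $j$ in $H$ are exactly $N(U)$.

Each component $U'$ of $U\setminus\{j\}$ has $N(U')\subseteq N(U)\cup\{j\}$, which is a clique, and inherits an admissible orientation. Conversely, an eligible $j$ and admissible orientations of the sets $U'$ combine into an admissible orientation of $U$. This proves (2). For $U=H$, admissible means perfect.

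Every set visited is a component of $H$ minus a clique. By (F2) there are at most $|H|^22^{\omega(H)}$ such sets, which gives the operation count.

*Hardness.* Given a directed graph on $d\ge2$ vertices and an integer $k$, it is NP-hard to decide whether some order $\pi$ has $\varphi(\pi)\ge k$ forward arcs. This is the feedback arc set problem (Karp, 1972).

Define a symmetric matrix $E$ with zero diagonal by
$$E_{ij}=\frac{\mathbf 1\{i\to j\}-\mathbf 1\{j\to i\}}{i-j}.$$
Take $\varepsilon=1/(4d^4)$, $\nu_0=\mathcal N(0,I)$, $\Sigma_1=I+\varepsilon E$, $\theta=\mathbf 1$ and $x=(1,\dots,d)$. Then $T_\pi x=m_1+(I+L)x$, where $L$ is triangular in the order $\pi$ and
$$L+L^\top=\varepsilon E-LL^\top.$$
Lemma 3.1, applied from $\mathcal N(0,\Sigma_1)$ to $\mathcal N(0,I)$, gives
$$\|L\|_F^2\le\mathrm{tr}(\varepsilon E)-\log\det(I+\varepsilon E)\le\varepsilon^2d^2.$$
So $L$ differs from the corresponding triangular part of $\varepsilon E$ by at most $\varepsilon^2d^2$ in Frobenius norm. Writing $i=(i+j)/2+(i-j)/2$ shows that
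$$\sum_{i\text{ before }j}E_{ij}\,i=q+\varphi(\pi),$$
where $q$ is rational, computable in polynomial time and independent of $\pi$. Since $|\theta||x|\le d^2$,
$$\big|\delta_\pi(x)-\mathbf 1^\top m_1-\varepsilon\big(q+\varphi(\pi)\big)\big|\le\varepsilon/4.$$
Choose $m_1$ with $\mathbf 1^\top m_1=-\varepsilon(q+k-1/2)$. Then $\delta_\pi(x)>0$ if and only if $\varphi(\pi)\ge k$. ∎
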